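# Sharp Measurement Budgets for Minimax Linear Regression on Gaussian Designs with Precision of Large Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close subsampled linear regression can come to the lower bound given by the convex relaxation of A-optimal design. The $k$ measurements are chosen, with duplicates allowed, from $n$ i.i.d. rows with law $\mathcal N_p(0,\Sigma_X)$. Let $r$ be the effective rank of $\Sigma_X^{-1}$ and let $m=2p\sqrt{r\log(n/(p\sqrt r))}$. We assume that $k/p$ and the stable rank of $\Sigma_X^{-1}$ exceed a fixed power of $\log n$, and that $n/(p\sqrt r)\to\infty$. We prove that the minimax risk exceeds the relaxation bound by the relative amount
$$(1+o_{\mathbb P}(1))\,\frac{2p}{m}\log\frac{\sinh(m/2k)}{m/2k}.$$
In this range, the budget needed for a $(1+\epsilon)$ factor is of order $\min\{p/\epsilon,\sqrt{pm/\epsilon}\}$. We also show that, for $m\le k\le n$, independent sampling from the relaxed optimum loses at least $(1-o_{\mathbb P}(1))p/k$, even with $e^{o(m)}$ repetitions.

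## 1. Introduction

Consider the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is known and $\beta\in\mathbb R^p$ is unknown. When responses are expensive, one selects $k$ rows of $X$ and runs ordinary least squares (OLS) on them. Choosing the rows is the combinatorial problem of *experimental design*.

Wang & Singh (2016) solve a convex relaxation of this problem, with value $f_{\rm opt}$ and optimal information matrix $\Sigma^*$, and sample rows independently from its solution. They show that the minimax risk lies between $\sigma^2f_{\rm opt}/k$ and $(1+\epsilon)\sigma^2f_{\rm opt}/k$ once
$$k=\Omega\big(\epsilon^{-2}\max_i\|x_i\|^2\,\|(\Sigma^*)^{-1}\|\log(n/\epsilon)\big).\tag{2}$$
They test the method on Gaussian designs under several regimes of spectral decay.

The budget was later reduced to $O(p^2/\epsilon)$ (Wang et al., 2017) and $O(p/\epsilon^2)$ (Allen-Zhu et al., 2017). The best general guarantee is the factor $k/(k-p+1)$, which gives a budget of about $p/\epsilon$ (Nikolov et al., 2018; Lau et al., 2024). This factor is tight for a specially built, badly conditioned $X$. On the other hand, for one fixed $X$ the loss from rounding is $O(k^{-2})$ as $k\to\infty$, with a constant depending on $X$ (see Pukelsheim & Rieder, 1992). These results do not determine the loss on a typical high-dimensional design.

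In this paper we determine that loss, with its constant, for Gaussian designs satisfying Assumption 2.2. The assumption asks for a large pool and a precision matrix of at least polylogarithmic stable rank. For budgets above $p\,\mathrm{polylog}(n)$ there is a transition at $k\asymp m$.

- Below the transition, no algorithm improves on the worst-case loss $p/k$ to first order, even when $\Sigma_X=I$.
- Above it, the optimal loss is $pm/(12k^2)$.

Fast spectral decay makes $m$ smaller, so it lowers the required budget while making (2) larger.

## 2. A minimax framework

We use the model of Wang & Singh (2016).

**Definition 2.1** (Subsampling model). An algorithm in $\mathcal A(k)$ sees $X$ and selects $k$ rows, possibly at random and with duplicates. It then receives one response for each selection, with independent $\mathcal N(0,\sigma^2)$ noise, and outputs $\hat\beta$. For fixed $X$, the minimax risk is
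$$\mathcal R(k)=\inf_{A\in\mathcal A(k)}\ \sup_{\beta\in\mathbb R^p}\mathbb E\|\hat\beta-\beta\|_2^2 .$$

The rows $x_1,\dots,x_n$ are i.i.d. $\mathcal N_p(0,\Sigma_X)$ with $\Sigma_X\succ0$. Limits are taken as $p\to\infty$, and $n$, $k$, $\Sigma_X$ may depend on $p$. Put
$$r=\frac{(\operatorname{tr}\Sigma_X^{-1})^2}{\|\Sigma_X^{-1}\|_F^2},\qquad \nu=\frac n{p\sqrt r},\qquad m=2p\sqrt{r\log\nu}.$$
Throughout, $K$ is a sufficiently large absolute constant.

**Assumption 2.2.** $\nu\to\infty$ and $\|\Sigma_X^{-1}\|_F/\|\Sigma_X^{-1}\|\ge(\log n)^K$.

The condition number of $\Sigma_X$ is unrestricted.

## 3. Optimal subsampling

**Combinatorial A-optimality.** A *design* is a probability vector $\pi\in\mathbb R^n$. It is *exact* if $k\pi\in\mathbb Z^n$. Let
$$F(\pi)=\operatorname{tr}\big((X^\top\mathrm{diag}(\pi)X)^{-1}\big),$$
with $F=\infty$ in the singular case, and let $f_k$ be the minimum of $F$ over exact designs. Then $\mathcal R(k)=\sigma^2f_k/k$. Indeed, OLS attains this value. Under the prior $\mathcal N(0,tI)$, every algorithm has Bayes risk at least
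$$\min_{\pi\text{ exact}}\operatorname{tr}\big((t^{-1}I+k\sigma^{-2}X^\top\mathrm{diag}(\pi)X)^{-1}\big),$$
and we let $t\to\infty$.

**A convex relaxation.** Let $\pi^*$ minimize $F$ over all designs, with value $f_{\rm opt}$. The smallest $\epsilon$ for which $\mathcal R(k)\le(1+\epsilon)\sigma^2f_{\rm opt}/k$ is
$$\mathcal E(k)=f_k/f_{\rm opt}-1 .$$

**The subsampling algorithm.** Form two exact designs and run OLS on the one with smaller $F$.

1. Let $\xi_i=\|\Sigma_X^{-1}x_i\|^2/\operatorname{tr}\Sigma_X^{-1}-1$. Among the numbers $\xi_i-(2l-1)p/k$, with $i\le n$ and integer $l\ge1$, select the $k$ largest. Measure row $i$ once for each of its selected numbers.
2. Round $k\pi^*$ down, and give the remaining measurements to the rows with the largest fractional parts (*largest-remainder rounding*).

The first design uses $\Sigma_X$. Its scores are the centered double leverage scores that Wang & Singh use as a baseline.

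**Theorem 3.1.** *Suppose Assumption 2.2 holds and $k\ge p(\log n)^K$. Let $\psi(x)=\log(\sinh(x)/x)$. Then*
$$\mathcal E(k)=(1+o_{\mathbb P}(1))\,\gamma(k),\qquad \gamma(k)=\frac{2p}m\,\psi\Big(\frac m{2k}\Big).$$
*The design $\pi$ chosen by the algorithm above also satisfies $F(\pi)/f_{\rm opt}-1=(1+o_{\mathbb P}(1))\gamma(k)$.*

The ratio $\psi(x)/x$ is increasing, with $\psi(x)\sim x^2/6$ at zero and $\psi(x)\sim x$ at infinity. This gives the sharp replacement for (2).

**Corollary 3.2.** *Suppose Assumption 2.2 holds and $0<\epsilon\le(\log n)^{-2K}$. Define $k_\epsilon$ by $\gamma(k_\epsilon)=\epsilon$, and fix $c\in(0,1)$. With probability tending to one, the bound $\mathcal R(k)\le(1+\epsilon)\sigma^2f_{\rm opt}/k$ holds for a given $k\ge(1+c)k_\epsilon$, and fails for a given $k$ with $p(\log n)^K\le k\le(1-c)k_\epsilon$. Moreover,*
$$k_\epsilon\sim\frac p\epsilon\quad\text{if }\frac{\epsilon m}p\to\infty,\qquad k_\epsilon\sim\frac{p\,(r\log\nu)^{1/4}}{\sqrt{6\epsilon}}\quad\text{if }\frac{\epsilon m}p\to0 .$$

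Repeated independent sampling from $\pi^*$ does not attain the faster rate.

**Theorem 3.3.** *Suppose Assumption 2.2 holds and $m\le k\le n$. Draw $k$ rows i.i.d. from $\pi^*$, repeat this $e^{o(m)}$ times, and let $\pi$ be the best design found. Then $F(\pi)/f_{\rm opt}-1\ge(1-o_{\mathbb P}(1))p/k$.*

## 4. Spectral decay regimes

Let $\lambda_j$ be the eigenvalues of $\Sigma_X$. For illustration take $n=p^3$ and $\epsilon=1/p$, where the general guarantee asks for about $p^2$ measurements.

**Polynomial decay.** If $\lambda_j=j^{-a}$ with $a\ge0$ fixed, then $r\sim p(2a+1)/(a+1)^2$. The budget is $k_\epsilon\asymp p^{7/4}(\log p)^{1/4}$.

**Exponential decay.** If $\lambda_j=e^{-j/b}$ with $3(\log n)^{2K}\le b=o(p)$, then $r\sim2b$. The budget is $k_\epsilon\asymp p^{3/2}(b\log p)^{1/4}$. It falls as the decay gets faster, although the condition number is $e^{(p-1)/b}$.

Assumption 2.2 excludes bounded stable rank, for example $\lambda_j=e^{-j}$. We make no claim in that case.

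## 5. Proofs

We first approximate $F$ by a separable quadratic, which settles budgets up to $m\,\mathrm{polylog}(n)$. For larger $k$, the gap can be smaller than the error of that approximation. There we expand around $\pi^*$ itself and prove that the numbers $k\pi_i^*$ are equidistributed modulo one.

Several tools are borrowed. The decoupling argument in Lemma 5.2(d) follows the approach of Adamczak et al. (2011). Near-orthogonality of Gaussian rank-one matrices is also central to ellipsoid fitting (Potechin et al., 2022). Lemma 5.6 uses the leave-one-out method (e.g., El Karoui et al., 2013). The vanishing of the first-order term when rounding inside the optimal support is classical; see Khanpour et al. (2026) for a recent use.

### 5.1 Notation

After rotating and rescaling, $W=\Sigma_X^{-1}=\mathrm{diag}(w_j)$ has trace one. Put
$$C=W^{1/2},\qquad z_i=Cx_i\sim\mathcal N(0,I),\qquad \rho=\|W\|_F=r^{-1/2},\qquad\omega=\|W\|.$$
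Then $\|C\|_F=1$ and $\xi_i=\|Cz_i\|^2-1$. Unmarked norms are Euclidean or operator norms. The matrix $Z_I$ has rows $z_i$, $i\in I$.

Let $L=\log n$ and $\delta=L^{-K/20}$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le L^cb$ for an absolute constant $c$ that does not depend on $K$. Since $K$ is large, $\tilde O(\delta^{1/4})=o(1)$. The assumptions give
$$p^{-1/2}\le\rho\le\omega/\rho\le\delta^{20},\qquad p/k\le\delta^{20},\qquad p/\rho\le m\lesssim p/\rho,\qquad m=o(n).$$
Statements about the pool hold with probability tending to one, and $o(\cdot)$ is understood in probability.

For $v\in\mathbb R^n$ let $\Delta(v)=\sum_iv_i(z_iz_i^\top-I)$. To a design $\pi$ we attach
$$M=I+\Delta(\pi),\qquad B=M^{-1}C,\qquad g_i=\|B^\top z_i\|^2 .$$
Then $F(\pi)=\langle B,C\rangle=\langle g,\pi\rangle$. Let primes denote the objects attached to a second design $\pi'$. Expanding squares gives
$$F(\pi)=1-\langle\xi,\pi\rangle+\|M^{-1/2}\Delta(\pi)C\|_F^2,\tag{3}$$
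$$F(\pi)=F(\pi')-\langle g',\pi-\pi'\rangle+\|M^{-1/2}\Delta(\pi-\pi')B'\|_F^2.\tag{4}$$
The last term of (4) equals $\|M^{1/2}(B-B')\|_F^2$. At $\pi^*$ we have $g_i\le f_{\rm opt}$, with equality on the support.

We use four standard facts (Vershynin, 2012; 2018).

- **(G1)** For standard Gaussian $z$, $|z^\top Az-\operatorname{tr}A|=O(\sqrt t\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$.
- **(G2)** A standard Gaussian vector is within distance $t$ of a given set of Gaussian measure at least $1/2$, with probability at least $1-e^{-t^2/2}$.
- **(G3)** The singular values of an $s\times p$ standard Gaussian matrix $T$ are within $\sqrt{\min(s,p)}+t$ of $\sqrt{\max(s,p)}$, with probability at least $1-2e^{-t^2/2}$. Also $\mathbb E\|TA\|\le\|A\|_F+\sqrt s\|A\|$.
- **(G4)** For $s$ i.i.d. vectors in $\mathbb R^p$ of sub-Gaussian norm $b$, the sum of their outer products is within $O(b^2(\sqrt{ps}+p))$ of its mean in operator norm, with probability at least $1-2e^{-p}$.

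By (G1), uniformly in $i$,
$$|\xi_i|=O(\sqrt L\rho),\qquad \|z_i\|^2=p(1+\tilde O(\rho)),\qquad\|Wz_i\|=(1+o(1))\rho .$$
Also $\mathbb P(|\xi_1|>L\rho)=e^{-\Omega(L^2)}$.

### 5.2 Uniform estimates

**Lemma 5.1.** *For $|x|\le L\rho$, the density of $\xi_1$ at $x$ is $1+\tilde O(\omega/\rho)$ times that of $\mathcal N(0,2\rho^2)$.*

*Proof.* Let $\Lambda(s)=\sum_j(-sw_j-\frac12\log(1-2sw_j))$. By Fourier inversion, the density is the usual constant times $\int e^{\Lambda(s)-sx}\,dt$, where $s=x/(2\rho^2)+\mathrm it$.

For $|t|\le L/\rho$ we have $\Lambda(s)=s^2\rho^2+O(|s|^3\rho^2\omega)$. The exponent is therefore $-x^2/(4\rho^2)-t^2\rho^2+\tilde O(\omega/\rho)$.

For larger $|t|$, the modulus of the integrand is at most $2e^{-x^2/(4\rho^2)}$ times
$$\prod_j(1+t^2w_j^2)^{-1/4}\le(1+t^2\rho^2/L)^{-L/4}.$$
Here we used $w_j^2\le\rho^2/L$ and concavity of the logarithm. The right side integrates over $|t|>L/\rho$ to at most $1/(n\rho)$, and $1/n\le\omega/\rho$. ∎

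Call a matrix $B$ *tame* if
$$\|B\|\le2\sqrt\omega,\qquad\|B-C\|_F\le\delta,\qquad\max_i\|(B-C)^\top z_i\|\le\delta .$$
Call a design *monotone* if $\xi_i>\xi_j$ implies $\pi_i\ge\pi_j$. Let $P_J$ be the orthogonal projection onto the span of $\{z_j:j\in J\}$. Write
$$[v]=\delta\sqrt p\,\|v\|+\sqrt\omega\,\|v\|_1 .$$

**Lemma 5.2.** *The following hold simultaneously for all $v$, $J$, $B$ and $\pi$.*

(a) $\|\Delta(v)\|\lesssim\|v\|_1+p\|v\|_\infty$.

(b) $\Delta(v)=\Delta_1+\Delta_2$, *where* $\|\Delta_1\|\lesssim\sqrt p\|v\|+p\|v\|_\infty$ *and* $\|\Delta_2\|_F\lesssim\|v\|_1$.

(c) *If $|J|\le3\delta^2p$ and $v$ vanishes on $J$, then $\|P_JC\|_F\lesssim\delta$ and $\|P_J\Delta(v)C\|_F\lesssim[v]$.*

(d) $\|\Delta(v)C\|_F=\sqrt p\|v\|+\tilde O([v])$.

(e) *If $B$ is tame, then $\|\Delta(v)(B-C)\|_F\lesssim[v]$.*

(f) *If $\pi$ is monotone and $p\|\pi\|_\infty\le1$, then $\|\Delta(\pi)\|\lesssim\sqrt{p\|\pi\|_\infty}+\omega/\rho$.*

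*Proof.* Write the positive and negative parts of $v$ as integrals of indicators of level sets $I_t$. We have $\int|I_t|\,dt\le\|v\|_1$ and $\int\sqrt{|I_t|}\,dt\lesssim\|v\|$, and $I_t$ is empty for $t>\|v\|_\infty$. So, except in (d), it suffices to treat $v=1_I$. Let $s=|I|$.

(a) Apply (G3) with $t=3\sqrt{sL}$ and take a union bound over $I$. This gives $\|Z_I\|^2\lesssim p+s$. It also gives $\sigma_{\min}(Z_J)\ge\sqrt p/2$ whenever $|J|\le3\delta^2p$.

(b) For $s\le p$ take $\Delta_2=0$. For $s>p$, (G2), (G3) and a union bound give $Z_I=T+\Xi$ with $\|T^\top T-sI\|=O(\sqrt{ps})$ and $\|\Xi\|_F\le3\sqrt{sL}$. Take $\Delta_1=T^\top T-sI$.

(c) First, $\|P_JC\|_F\le\|Z_JC\|_F/\sigma_{\min}(Z_J)\lesssim\delta$. Next let $P$ be a fixed projection of rank $j\ge1$. With probability at least $1/2$, an $s\times p$ Gaussian matrix $T$ satisfies
$$\|TP\|=O(\sqrt{s+j}),\qquad\|TC\|=O(1+\sqrt{s\omega}),\qquad\|P(T^\top T-sI)C\|_F=O(\sqrt{sj}).$$
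The last bound holds because $\mathbb E\|Pz\|^2\|Cz\|^2\le3j$. If $Z_I$ is within Frobenius distance $t$ of such a $T$, then
$$\|P\Delta(1_I)C\|_F\lesssim\sqrt{sj}+t\big(1+\sqrt{(s+j)\omega}\big)+t^2\sqrt\omega.\tag{5}$$
Condition on $Z_J$ and take $P=P_J$. By (G2), $t=3\sqrt{(s+j)L}$ works for all disjoint $I,J$. For $s\ge j$, (5) is $\tilde O(\sqrt{sj}+s\sqrt\omega)$. For $s<j$, use instead the bound $\|Z_IP\|\|Z_IC\|_F+s\lesssim\sqrt{sj}$.

(d) Taking $P$ to be the identity and $t=3\sqrt{sL}$ in (5) gives $\|\Delta(1_I)C\|_F\lesssim\sqrt{ps}+s\sqrt\omega$ for all $I$. Let $I'$ be disjoint from $I$, of size $s'\le s$. Condition on $Z_{I'}$ and apply (G1) with $t=5sL$. Uniformly over such pairs,
$$\langle\Delta(1_I)C,\Delta(1_{I'})C\rangle\lesssim s\sqrt\omega\,\big(\sqrt{ps'}+s'\sqrt\omega\big).$$
Put $Y_i=(z_iz_i^\top-I)C$. The sum $\sum_{i\ne j}v_iv_j\langle Y_i,Y_j\rangle$ is four times the average of $\langle\Delta(v1_I)C,\Delta(v1_{I^c})C\rangle$ over all subsets $I$. Integrating over level sets bounds it by
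$$\tilde O\big(\sqrt\omega\|v\|_1(\sqrt p\|v\|+\sqrt\omega\|v\|_1)\big).$$
Since $\|Y_i\|_F^2=p(1+\tilde O(\rho))$, taking square roots proves (d).

(e) For $s\le p$, the norm is at most $\|Z_I\|\sqrt s\,\delta+s\delta\lesssim\delta\sqrt{ps}$. For $s>p$, part (b) bounds it by $\tilde O(\delta\sqrt{ps}+s\sqrt\omega)$.

(f) Here $I$ consists of the $s$ highest scores. The case $s=n$ follows from (G4). Otherwise condition on $I$ and on the next score $x$, where $|x|=O(\sqrt L\rho)$. The rows in $I$ are then i.i.d. copies of $z$ conditioned on $\xi>x$. This event has probability $n^{-O(1)}$, so the rows have sub-Gaussian norm $\tilde O(1)$.

Their second-moment matrix is diagonal by sign symmetry. Size-biasing a $\chi_1^2$ variable adds an independent $\chi^2_2$. Hence the $j$th diagonal entry is
$$\frac{\mathbb P(\xi+w_j\chi_2^2>x)}{\mathbb P(\xi>x)}=1+\tilde O(\omega/\rho),$$
by Lemma 5.1 and $\mathbb P(\chi_2^2>L^2)=e^{-L^2/2}$. Now (G4) gives $\|\Delta(1_I)\|\lesssim\sqrt{ps}+p+s\omega/\rho$ for every $s$. ∎

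Since $\omega m\lesssim\delta^{20}p$, parts (d) and (e) imply the following for tame $B$ and any $v$ with at most $3m$ nonzero entries:
$$\|\Delta(v)(B-C)\|_F\lesssim\delta\sqrt p\|v\|,\qquad\|\Delta(v)B\|_F=(1+\tilde O(\delta))\sqrt p\|v\|.\tag{6}$$

The next lemma bounds the last terms of (3) and (4) from below. A design may put large weight on a few rows, so we project those rows out.

**Lemma 5.3.** *Let $B$ be tame, $\|d\|_1\le2$, and $M_0\preceq(1+\epsilon_0)I$ with $0\le\epsilon_0\le1$. Suppose $M=M_0+\Delta(d)\succ0$ and*
$$D:=\|M^{-1/2}\Delta(d)B\|_F^2\le\delta^{10}.$$
*Then there is a set $J$ with $|J|\le3\delta^2p$ such that $v=d1_{J^c}$ and $\mu=\sum_{i\in J}d_i$ satisfy*
$$(p\|v\|^2+\mu^2)^{1/2}\le(1+\epsilon_0+\tilde O(\delta))\sqrt D+\tilde O(\sqrt\omega\|v\|_1).$$

*Proof.* For any $J$ of the allowed size, let $h=(p\|v\|^2+\mu^2)^{1/2}$ and
$$U=(I-P_J)\Delta(d)B=(I-P_J)(\Delta(v)-\mu I)B .$$
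By Lemma 5.2(c,e), $U$ is within Frobenius distance $\tilde O([v]+\delta|\mu|)$ of $\Delta(v)C-\mu C$. Also $\langle\Delta(v)C,C\rangle=\langle\xi,v\rangle\lesssim\sqrt\omega\|v\|_1$. Lemma 5.2(d) therefore gives
$$\|U\|_F=h+\tilde O(\delta h+\sqrt\omega\|v\|_1).\tag{7}$$
Since $\|U\|_F^2=\langle U,\Delta(d)B\rangle$, Cauchy–Schwarz gives
$$\|U\|_F^4\le D\,\langle U,MU\rangle=D\,\langle U,(M_0+\Delta(v)-\mu I)U\rangle.\tag{8}$$

Let $j=\lceil\delta^2p\rceil$. If $J$ contains the $j$ largest entries of $|d|$, then $\|v\|_\infty\le2/j$ and so $\|\Delta(v)\|\lesssim\delta^{-2}$. In that case (7) and (8) give $h\lesssim\delta^4$.

Now let $J$ consist of the $2j$ largest entries. The preceding bound applies both to this set and to the top $j$ entries. It yields $h\lesssim\delta^4$ and $p\|v\|_\infty\lesssim\delta^3$. In particular $\|U\|\lesssim\sqrt\omega$. By Lemma 5.2(b) and $\langle U,\Delta_2U\rangle\le\|\Delta_2\|_F\|U\|\|U\|_F$,
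$$\langle U,MU\rangle\le(1+\epsilon_0+\delta)\|U\|_F^2+b\|U\|_F,\qquad 0\le b\lesssim\sqrt\omega\|v\|_1 .$$
Substituting in (8) gives $\|U\|_F\le(1+\epsilon_0+\delta)\sqrt D+b$. Apply (7). ∎

### 5.3 The separable problem

Let $Q(\pi)=p\|\pi\|^2-\langle\xi,\pi\rangle$. Its minimizer over designs is $\hat\pi_i=(\xi_i-\tau)_+/(2p)$, where $\tau$ normalizes the sum. For every design $\pi$,
$$Q(\pi)-Q(\hat\pi)=p\|\pi-\hat\pi\|^2+\sum_i\pi_i(\tau-\xi_i)_+ .\tag{9}$$
Its minimizer $\pi^\circ$ over exact designs is the first design of Section 3. Both minimizers are monotone. Comparing the heaviest row with the lightest gives
$$p\|\hat\pi\|_\infty\lesssim\rho,\qquad p\|\pi^\circ\|_\infty\lesssim\rho+p/k .$$

Define $\tau_0$ by $n\mathbb P(\xi_1>\tau_0)=m$, and put $u_i=m(\xi_i-\tau_0)/(2p)$. Lemma 5.1 gives $\tau_0\sim2\rho\sqrt{\log\nu}$, so $\tau_0/(2\rho^2)\sim m/(2p)$. Consequently, $n/m$ times the density of $u_1$ converges locally uniformly to $e^{-u}$. It is at most $2e^{-u/2}$ for $u\ge0$ within the range of Lemma 5.1. Discarding the negligible event $\max_i|\xi_i|>L\rho$, Chebyshev's inequality gives
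$$\frac1m\sum_i\phi(u_i)-\int\phi(u)e^{-u}\,du\to0.\tag{10}$$
This holds for any sequence of functions $\phi$ that vanish on a common left half-line and share a polynomial bound. In particular, $\hat\pi_i=(u_i-\hat\theta)_+/m$ with $\hat\theta\to0$, and $\hat\pi$ has $(1+o(1))m$ support points.

Call a sequence of designs *equidistributed* if its support $S$ has size $(1+o(1))m$ and $\sum_{i\in S}\varphi(k\pi_i)=o(m)$ for every nontrivial character $\varphi$ of $\mathbb R/\mathbb Z$. For such $\pi$, with largest-remainder rounding $\bar\pi$,
$$\sum_{i\in S}\operatorname{dist}(k\pi_i,\mathbb Z)^2\sim\frac m{12},\qquad k^2\|\bar\pi-\pi\|^2\sim\frac m{12}.\tag{11}$$
The first relation follows from Weyl's criterion. The same criterion shows that rounding to nearest integers misses the total $k$ by $o(m)$. This can be repaired by changing $o(m)$ entries by one. The second relation follows because $k\bar\pi$ is a closest integer vector to $k\pi$ on $S$ with sum $k$.

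**Lemma 5.4.** $Q(\pi^\circ)-Q(\hat\pi)=(1+o(1))\gamma(k)$.

*Proof.* Put $\kappa=k/m$ and
$$\bar Q(\pi)=\frac m{2p}(Q(\pi)+\tau_0)=\frac m2\|\pi\|^2-\langle u,\pi\rangle .$$
By (10), $\bar Q(\hat\pi)\to-1$. The number $-\bar Q(\pi^\circ)$ is the mean of the $k$ largest values $u_i-(l-\frac12)/\kappa$. Hence
$$-\bar Q(\pi^\circ)=\min_\theta\Big\{\theta+\frac1{\kappa m}\sum_i\sum_{l\ge1}\Big(u_i-\theta-\frac{l-1/2}\kappa\Big)_+\Big\}.\tag{12}$$
By passing to subsequences, it suffices to treat three cases.

*Case 1: $\kappa\to\kappa_0\in(0,\infty)$.* By (10), the convex function in braces converges pointwise to $\theta+e^{-\theta-\psi(1/2\kappa_0)}$. This limit has a unique minimizer, so the minima converge to $1-\psi(1/2\kappa_0)$.

*Case 2: $\kappa\to0$.* Using the top $k$ rows once each shows $\bar Q(\pi^\circ)\le1/(2\kappa)$. For fixed $c\in(0,1)$, take $\theta=-(1-c)/(2\kappa)$ in (12). Off the discarded event, the second term has expectation $O(\kappa^{-1}e^{-c/(4\kappa)})\to0$. Thus $\bar Q(\pi^\circ)\sim1/(2\kappa)\sim\psi(1/2\kappa)$.

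*Case 3: $\kappa\to\infty$.* By (10) and the Riemann–Lebesgue lemma, $\sum_{u_i>0}\varphi(\kappa u_i)=o(m)$. Shifting by $\hat\theta$ multiplies this sum by a phase and changes $o(m)$ of its terms. So $\hat\pi$ is equidistributed, and (9) and (11) give a gap of $(1+o(1))pm/(12k^2)$. ∎

**Lemma 5.5.** *Let $\rho\le\alpha\le2\delta^{20}$ and let $\pi$ be a design.*

(i) *If $p\|\pi\|_\infty\lesssim\alpha$ and $\|\Delta(\pi)\|\le\delta$, then $F(\pi)=1+Q(\pi)+\tilde O(\delta\alpha)$.*

(ii) *If $F(\pi)\le1+\tilde O(\alpha)$, there is a design $\pi'$ with $\|\pi-\pi'\|_1\lesssim\sqrt\alpha$ and $F(\pi)\ge1+Q(\pi')-\tilde O(\delta\alpha)$. If $\pi$ is exact and $\alpha\ge p/k$, then $\pi'$ can be taken exact.*

*Proof.* Part (i) follows from (3), Lemma 5.2(d) and $\omega\le\delta^{20}\alpha$.

For (ii), the last term $D$ of (3) is $\tilde O(\alpha)$. Lemma 5.3, with $M_0=I$, $B=C$ and $d=\pi$, gives
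$$p\|v\|^2+\mu^2\le D+\tilde O(\delta\alpha).$$
In particular $\mu\lesssim\sqrt\alpha$. Let $\pi'=v+b$, where $b$ spreads the mass $\mu$ evenly over all rows. In the exact case, spread it as evenly as possible in multiples of $1/k$. Then $p\|b\|^2\le2\mu\alpha$ and $\langle\xi,\pi-\pi'\rangle\lesssim\mu\rho$. Substitute these bounds in (3). ∎

**Proof of Theorem 3.1 for $k\le m\delta^{-1/4}$.** By Lemma 5.2(f), Lemma 5.5(i) applies to $\hat\pi$ with $\alpha=\rho$, and to $\pi^\circ$ with $\alpha=\rho+p/k$. Lemma 5.5(ii) gives matching lower bounds. Thus
$$f_{\rm opt}=1+Q(\hat\pi)+\tilde O(\delta\rho)=1+\tilde O(\rho),$$
and both $f_k$ and $F(\pi^\circ)$ equal $1+Q(\pi^\circ)+\tilde O(\delta(\rho+p/k))$. In the present range, $\gamma(k)\asymp\min\{p/k,pm/k^2\}$ satisfies $\delta^{1/2}(\rho+p/k)\lesssim\gamma(k)$. The errors are therefore $o(\gamma(k))$, and Lemma 5.4 completes the proof. ∎

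### 5.4 The relaxed optimum

**Lemma 5.6.** *The minimizer $\pi^*$ is unique. Its support $S$ and the attached $M,B,g$ satisfy the following.*

(i) $\|\pi^*-\hat\pi\|_1+\|M-I\|\lesssim\sqrt\delta$ *and* $\|\pi^*\|_\infty\lesssim1/m$.

(ii) *$B$ is tame, and $\|B-C\|_F+\max_i\|(B-C)^\top z_i\|\lesssim\sqrt\rho$. Also $\|B\|_F^2$ and all the $g_i$ equal $1+\tilde O(\rho)$.*

(iii) *$S$ differs from $\{i:u_i>0\}$ in $o(m)$ indices. If $u_i\le-1$, then $f_{\rm opt}-g_i\ge p/m$.*

*Proof.* For $R\subset[n]$ with $|R|\le2$, minimize $F$ over designs that vanish on $R$ and obey the cap $\pi_i\le\delta/p$. Let $\pi^R$ be the minimizer of least norm, so that it depends only on rows outside $R$. Put $f^R=F(\pi^R)$ and $\lambda^R=\min\{g_i^R:\pi_i^R>0\}$. By optimality, every $i\notin R$ with $g^R_i>\lambda^R$ is at the cap.

*Step 1: estimates for all $R$.* Let $\hat\pi^R$ be $\hat\pi$ with its entries in $R$ set to zero, then renormalized. This moves $\hat\pi$ by $\tilde O(\rho/p)$ in $\ell_1$. By Lemma 5.5, both $F(\hat\pi^R)$ and $f^R$ equal $1+Q(\hat\pi)+\tilde O(\delta\rho)$.

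Apply Lemma 5.5(ii) to $\pi^R$. By (9), the resulting $\pi'$ has $p\|\pi'-\hat\pi\|^2\lesssim\delta\rho$. Moreover,
$$\|\pi'-\hat\pi\|_1=2\|(\hat\pi-\pi')_+\|_1\le2\sqrt{2m}\,\|\pi'-\hat\pi\| .$$
Hence $\|\pi^R-\hat\pi\|_1\lesssim\sqrt\delta$. Lemma 5.2(a,f) gives $\|M^R-I\|\lesssim\sqrt\delta$, and so $\|B^R\|\le2\sqrt\omega$. By (3),
$$\|B^R-C\|_F^2=(1+\tilde O(\sqrt\delta))\big(f^R-1+\langle\xi,\pi^R\rangle\big)=p\|\hat\pi\|^2+\tilde O(\sqrt\delta\rho).$$

The entries of $\hat\pi^R$ are at most half the cap. Together with (4), this gives
$$2f^R-F(\hat\pi^R)\le\langle g^R,\hat\pi^R\rangle\le\lambda^R+\tfrac12\sum_i\pi_i^R(g_i^R-\lambda^R)=\tfrac12(f^R+\lambda^R).$$
So $0\le f^R-\lambda^R\lesssim\delta\rho$. Finally, $\|B^R\|_F^2=\|B^R-C\|_F^2+2f^R-1$ and $\langle\xi-2p\hat\pi,\hat\pi\rangle=\tau$. Therefore
$$\|B^R\|_F^2=1+\tilde O(\rho),\qquad\lambda^R-\|B^R\|_F^2=\tau+\tilde O(\sqrt\delta\rho).$$

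*Step 2: the omitted rows.* For $i\in R$, the vector $z_i$ is independent of $B^R$. Also $\|B^RB^{R\top}-W\|_F\lesssim\sqrt{\omega\rho}\le\delta^{10}\rho$. So (G1) and a union bound give
$$g_i^R-\lambda^R=\xi_i-\tau+\tilde O(\sqrt\delta\rho),\qquad\|(B^R-C)^\top z_i\|\lesssim\sqrt\rho.\tag{13}$$

Now let $|R|\le1$ and $i\notin R$. Use unprimed symbols for $R$ and primed symbols for $R\cup\{i\}$. Optimality of $\pi'$ gives $(g_j'-\lambda')(\pi_j-\pi_j')\le0$ for $j\ne i$. Since $F(\pi)\le F(\pi')$, identity (4) yields
$$\|M^{1/2}(B-B')\|_F^2\le\pi_i(g_i'-\lambda').\tag{14}$$
Thus $\pi_i>0$ forces $g_i'\ge\lambda'$. By (13), all these designs $\pi^R$ are supported in
$$S^+=\{i:u_i\ge\hat\theta-\delta^{1/4}\},$$
which has $(1+o(1))m$ elements by (10).

*Step 3: removing the cap.* Take $R=\emptyset$. By (13) and (14), $\|B-B'\|_F^2\lesssim\pi_i\rho\le\rho/p$. Using (13) again, $\|(B-C)^\top z_i\|\lesssim\sqrt\rho$ for every $i$. So $B$ is tame.

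Since $\Delta(\pi'-\pi)B=M'(B-B')$, estimate (6) gives
$$p\pi_i^2\le p\|\pi'-\pi\|^2\lesssim\|B-B'\|_F^2\lesssim\pi_i\rho .$$
Hence $\pi_i\lesssim\rho/p$, and no cap is active. By convexity, $\pi$ minimizes $F$ over all designs.

*Step 4: the remaining claims.* If $\pi_i>0$, then $g_i=f_{\rm opt}$. If $\pi_i=0$, then (14) gives $B=B'$, so $g_i=g_i'$ and $f_{\rm opt}=f'\ge\lambda'$. The claims about $g_i$ now follow from (13), which also shows that $\{i:g_i=f_{\rm opt}\}\subseteq S^+$.

By (4), any other minimizer $\pi''$ is supported in $S^+$ and has $\Delta(\pi''-\pi)B=0$. So $\pi''=\pi$ by (6).

Lastly, the $\ell_1$ bound shows that $S$ omits only $\tilde O(\delta^{1/4}m)$ indices with $\hat\pi_i\ge\delta^{1/4}/m$. With $S\subseteq S^+$ and (10), this proves (iii). ∎

**Lemma 5.7.** *If $k\ge m\delta^{-1/4}$, then $\pi^*$ is equidistributed.*

*Proof.* We perturb the pool without changing its law, and show that most optimal weights move by nearly independent amounts of order $L/k$.

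Let $q_1,\dots,q_n$ be fresh standard Gaussian vectors. Put
$$\eta=\frac{Lp}{k\rho}\lesssim\delta^{1/4},\qquad\tilde z_i=\sqrt{1-\eta^2}\,z_i+\eta q_i,\qquad h=\eta\sqrt\rho .$$
Write $\pi,S,M,B,g$ for the optimal objects of the pool $(z_i)$, and add tildes for those of $(\tilde z_i)$. Let $d=\tilde\pi-\pi$. It suffices to show that $\tilde\pi$ is equidistributed.

*Step 1: the direct effect on the scores.* Let
$$\chi_i=\|B^\top\tilde z_i\|^2-\|B^\top z_i\|^2=2\eta\sqrt{1-\eta^2}\,\langle BB^\top z_i,q_i\rangle+\eta^2\big(\|B^\top q_i\|^2-g_i\big).$$
By Lemma 5.6 and (G1), the last term is $\tilde O(\eta^2\rho)$. The vector
$$BB^\top z_i=M^{-1}Wz_i+B(B-C)^\top z_i$$
has norm $(1+o(1))\rho$. Hence, uniformly in $i$,
$$\chi_i\lesssim\eta\rho,\qquad\frac{k\chi_i}{2p}=G_i+o(1).\tag{15}$$
Given $(z_i)$, the $G_i$ are independent centered Gaussians with standard deviations $(1+o(1))L$.

The same calculation with $C$ in place of $B$ gives $\tilde u_i-u_i\lesssim\eta$. By Lemma 5.6(iii) and (10), $|S\triangle\tilde S|=o(m)$.

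*Step 2: the effect on the information matrix.* With $z_i^\pm=(z_i\pm q_i)/\sqrt2$,
$$\tilde z_i\tilde z_i^\top-z_iz_i^\top=\eta\sqrt{1-\eta^2}\,\big(z_i^+z_i^{+\top}-z_i^-z_i^{-\top}\big)+\eta^2\big(q_iq_i^\top-z_iz_i^\top\big).$$
Each of the five pools $z,q,z^+,z^-,\tilde z$ is standard Gaussian. By Lemma 5.6(ii) and (G1), $B$ is tame for each of them. For $a$ with at most $3m$ nonzero entries, (6) therefore gives
$$\|(\tilde\Delta(a)-\Delta(a))B\|_F\lesssim\eta\sqrt p\|a\|.\tag{16}$$
In particular, $\Gamma=(\tilde\Delta(\pi)-\Delta(\pi))B$ has $\|\Gamma\|_F\lesssim h$. It is within Frobenius distance $\tilde O(\eta h)$ of
$$\Gamma_1=\eta\sqrt{1-\eta^2}\sum_i\pi_i(z_iq_i^\top+q_iz_i^\top)B .$$

Condition on $(z_i)$. If $\|V\|_F=1$, then $\langle\Gamma_1,V\rangle$ is centered, with variance at most
$$4\eta^2\|\pi\|_\infty\|M\|\|B\|^2\lesssim\eta^2\omega/m .$$
The matrices $\Delta(a)B$ with $a$ supported in $S$ span a space of dimension at most $2m$. By Markov's inequality, the projection of $\Gamma_1$ onto this space has norm $\tilde O(\eta\sqrt\omega)$. Thus
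$$\langle\Delta(a)B,\Gamma\rangle\lesssim\delta^{1/4}\sqrt p\|a\|\,h\qquad\text{for all $a$ supported in }S.\tag{17}$$

*Step 3: the response of the weights.* From $\tilde M\tilde B=C=MB$ we get
$$\tilde M(\tilde B-B)=-\tilde\Delta(d)B-\Gamma .$$
Let $a$ have sum zero and be supported in $S\cup\tilde S$. Then
$$\langle a,\tilde g-g\rangle=\langle a,\chi\rangle+\langle\tilde\Delta(a)(\tilde B+B),\tilde B-B\rangle .$$
Substitute the preceding equation and use $\|\tilde M-I\|\lesssim\sqrt\delta$, (16), and (6) together with its polarized form. This gives
$$\langle a,\tilde g-g\rangle=\langle a,\chi-2pd\rangle-2\langle\Delta(a)B,\Gamma\rangle+\tilde O\big(\delta^{1/4}\sqrt p\|a\|(\sqrt p\|d\|+h)\big).\tag{18}$$

First take $a=d$. The left side is nonnegative by optimality of $\pi$ and $\tilde\pi$. By (15), the restriction of $\chi$ to $S\cup\tilde S$ has norm $\tilde O(\sqrt p\,h)$. Hence $\sqrt p\|d\|\lesssim h$.

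Next take any zero-sum $a$ supported in $S\cap\tilde S$. The left side of (18) vanishes, since $g$ and $\tilde g$ are constant there. By (17), for some number $b$ independent of $i$,
$$\sum_{i\in S\cap\tilde S}(2pd_i-\chi_i-b)^2\lesssim\delta^{1/2}ph^2 .$$
Multiply by $(k/2p)^2$ and use (15). With $b'=kb/(2p)$,
$$\sum_{i\in S\cap\tilde S}\big(k\tilde\pi_i-k\pi_i-G_i-b'\big)^2=o(m).\tag{19}$$

Fix a nontrivial character $\varphi$. Given $(z_i)$, the variables $\varphi(k\pi_i+G_i)$ are independent and bounded, with means uniformly $o(1)$. Their sum over $S$ is therefore $o(m)$. The shift $b'$ only multiplies this sum by a phase. By (19) and $|S\triangle\tilde S|=o(m)$, we obtain $\sum_{i\in\tilde S}\varphi(k\tilde\pi_i)=o(m)$. ∎

### 5.5 Large budgets

In this subsection $S,B,g$ belong to $\pi^*$. Recall that $f_{\rm opt}=1+o(1)$.

**Proof of Theorem 3.1 for $k>m\delta^{-1/4}$.** Here $\gamma(k)\sim pm/(12k^2)$.

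*Upper bound.* Let $\bar\pi$ be the largest-remainder rounding of $\pi^*$, and put $d=\bar\pi-\pi^*$. This vector is supported in $S$, so $\langle g,d\rangle=0$. By Lemma 5.2(a), $\|\Delta(d)\|\lesssim m/k\le\delta^{1/4}$. Then (4), (6), (11) and Lemma 5.7 give
$$F(\bar\pi)-f_{\rm opt}=(1+o(1))\,p\|d\|^2=(1+o(1))\frac{pm}{12k^2}.$$

*Lower bound.* Let $\pi$ be an optimal exact design, with matrix $M$, and put $d=\pi-\pi^*$. Let $D=\|M^{-1/2}\Delta(d)B\|_F^2$. By (4) and the upper bound,
$$\sum_i\pi_i(f_{\rm opt}-g_i)+D=f_k-f_{\rm opt}\le pm/k^2\le\delta^{10}.$$
Every term on the left is nonnegative. By Lemma 5.6(iii), $\pi$ puts mass at most $m^2/k^2$ on rows with $u_i\le-1$, and $\pi^*$ puts none there. By (10), at most $3m$ rows have $u_i>-1$.

Apply Lemma 5.3 with $M_0=I+\Delta(\pi^*)$. The resulting $v$ satisfies $\|v\|_1\le\sqrt{3m}\|v\|+m/k$. Since $\omega m\lesssim\delta^{20}p$,
$$\sqrt p\|v\|\le(1+o(1))\sqrt D+o(\sqrt{pm}/k).$$
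On the other hand, $k\pi$ is integral and $|J|=o(m)$. By Lemma 5.7 and (11),
$$k^2\|v\|^2\ge\sum_{i\in S}\operatorname{dist}(k\pi_i^*,\mathbb Z)^2-|J|=(1+o(1))\frac m{12}.$$
Hence $f_k-f_{\rm opt}\ge D\ge(1-o(1))pm/(12k^2)$. ∎

**Proof of Theorem 3.3.** Fix a small $c>0$. For counts $N_i$ and a constant $T$, let
$$V=\sum_{i\in S}\min\{(N_i-k\pi_i^*)^2,\ Tk/m\}.$$
First let the $N_i$ be independent Poisson variables with means $k\pi_i^*$. By Lemma 5.6(i) and (10), there is a constant $T_1$ such that rows with $m\pi_i^*\le T_1$ carry mass at least $1-c/2$. On each such row, the fourth central moment shows that truncation removes at most a fraction $(3T_1+1)/T$ of the variance. So $\mathbb E[V\mid X]\ge(1-c)k$ for large $T$. Hoeffding's inequality gives
$$\mathbb P\big(V<(1-2c)k\mid X\big)\le e^{-c^2m/T^2}.$$

The counts from i.i.d. sampling are these Poisson counts conditioned on their sum being $k$. That event has probability at least $1/(3\sqrt k)$. Since $\log k\le L=o(m)$, all $e^{o(m)}$ repetitions satisfy $V\ge(1-2c)k$ with probability tending to one.

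Consider one resulting design $\pi$, which we may assume nonsingular. By (4), $F(\pi)-f_{\rm opt}=D$, with $D$ as in the preceding proof. If $D>\delta^{10}$, then $D>p/k$. Otherwise Lemma 5.3 applies. Its vector $v$ is supported in $S$, so $D\ge(1-o(1))p\|v\|^2$. Finally,
$$k^2\|v\|^2\ge V-|J|Tk/m\ge(1-3c)k .$$
Since $c$ was arbitrary, the theorem follows. ∎
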